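# A Short Proof of the Spatio-Temporal Pricing Theorem for Ridesharing Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ridesharing platform that replans whenever a dispatch is declined gives drivers some control over future prices. Ma, Fang and Parkes showed that under their *Spatio-Temporal Pricing (STP) mechanism*, accepting every dispatch is nevertheless a subgame-perfect equilibrium. After any history, the equilibrium outcome is welfare-optimal, envy-free, individually rational, budget balanced and in the core. Their model has complete information, a finite horizon, impatient riders, and drivers with common costs who can work until the horizon ends. We give a short, self-contained proof of the whole theorem in the same model. One lemma, which finds a path in the difference of two plans, shows both that the prices clear the market and that forcing a new plan does not pay. The proof does not invoke linear programming duality, total unimodularity, the lattice of equilibria, or $M^\natural$ concavity.

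## 1 Introduction

Drivers on a ridesharing platform may turn down the trips they are offered. A driver who expects better earnings across town, or ten minutes later, has a reason to do so. Competitive equilibrium prices remove this reason as long as they stay fixed. A fixed plan is fragile, however: after one missed pick-up, it may send the remaining cars to the wrong riders. The platform therefore needs to replan, and a driver may then deviate precisely in order to change the prices.

Ma, Fang and Parkes [2022] resolve this tension with the STP mechanism. It values each location and time by the welfare that one more driver would add there. A trip is priced at its cost plus the drop in this value from origin to destination. The values are recomputed after a deviation, and only then.

### 1.1 Our results

We give a new proof of their main result (Theorem 2 in the arXiv version, Theorem 1 below).

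**The model.** The assumptions are those of the original theorem:

1. Supply and demand over a finite horizon are known.
2. Each rider wants one trip at one time, and does not act strategically.
3. Drivers have the same costs, can work until the horizon ends, and have no preferences over riders or locations.

Travel times, trip costs, entry decisions and early exit costs are treated in the original generality.

**Main results.** The original proof has a static part and a dynamic part. The static part obtains integral optimal plans from total unimodularity. It then matches the duals of two linear programs and checks complementary slackness for the STP prices. The dynamic part applies the single-deviation principle and bounds the deviator's payoff by a chain of three inequalities. The last of these rests on two exchange properties of $M^\natural$ concave functions, imported from discrete convex analysis.

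We replace both parts with one observation (Lemma 1). Compare the running plan with a best plan that has an extra driver at a node $z$ of the time-expanded network. Their difference contains a path from $z$ to the sink, and the extra driver is worth at most the weight of this path. This remains true if an existing driver has also moved to $z$, since $z$ is still the only node with surplus supply. The path is used twice:

- Attaching one edge to its start shows that STP prices clear the market.
- Summing the market-clearing inequalities along it shows that a driver who deviates to $z$ cannot raise the value of $z$.

The theorem then follows from telescoping sums. No outside result is used.

### 1.2 Related Work

The model, mechanism and theorem are due to Ma et al. [2022]. So are the time-expanded network, which we adapt slightly, and the reading of marginal welfare as a path length in a residual graph. They also establish a lattice structure and a core equivalence. These go beyond the main theorem, and we do not reprove them. We know of no other proof of the main theorem.

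Cashore et al. [2022] extend spatio-temporal pricing to stochastic networks, with exact equilibrium in a fluid model and approximate equilibrium in large markets. Zhao et al. [2022] characterize incentive-aligned driver payments by node potentials, for a payment schedule that stays fixed. Yu and Ma [2023] compute prices of the same form iteratively in a stationary, non-atomic model. None of these results gives an exact guarantee against a single driver whose deviation moves the prices.

Comparing two flows through a path in their difference is a classical technique [Ahuja et al., 1993]. Arguments of this kind underlie the substitutability results of Shapley [1962] and Gale and Politof [1981], and the $M^\natural$ concavity of optimal flow values [Murota, 2003]. The link between lowest equilibrium prices and the gain from duplicating an item appears in Gul and Stacchetti [1999]. We claim no novelty for these ideas. The simplification comes from keeping the path itself and measuring it against the prices already in force, so that one elementary exchange serves both halves of the theorem.

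## 2 Preliminaries

Time runs over $0,1,\dots,T$, and there are finitely many locations. Travel from $a$ to $b$ takes an integer number $\delta(a,b)\ge 1$ of periods, with $\delta(a,a)=1$. A *trip* is a triple $(a,b,t)$ with $t+\delta(a,b)\le T$. It costs any driver $c_{a,b,t}\ge0$, with or without a passenger. Rider $j$ requests one trip and has value $v_j\ge 0$ for it.

There are $m$ drivers, each first available at a known location and time. Some are already on the platform. Each of the others must, at that moment, either enter or stay out for good at no cost. An available driver may carry a rider, relocate (which includes waiting in place), or leave. A driver who starts a trip finishes it. Leaving at time $t$ after having entered costs $\kappa_{T-t}\ge0$, with $\kappa_0=0$.

Utilities are quasi-linear, and a trip's cost and payment are counted when it starts. All of these data are common knowledge.

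A *dispatching* specifies every driver's actions until time $T$ and serves each rider at most once. Its *welfare* is the value of the riders served minus all costs. A *plan* is a dispatching together with payments. The *remaining economy* at time $t$ consists of the riders whose trips start at $t$ or later, and the drivers in their current states, including whether they have entered.

## 3 Optimal Plans and Supporting Prices

### 3.1 Plans

Define an acyclic network $G$ with a sink $S$ and two nodes for each location and time: $(a,t)$ for drivers who have entered, and $(a,t)^\circ$ for those who have not. Each edge $e$ has a value $v_e$, a cost $c_e$ and a weight $w(e)=v_e-c_e$.

A rider $j$ who requests $(a,b,t)$ is one edge $(a,t)\to(b,t+\delta(a,b))$, also called $j$, with value $v_j$ and cost $c_{a,b,t}$. The other edges are called *empty*. They have value zero, and each comes in $m+1$ parallel copies:

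- relocation, $(a,t)\to(b,t+\delta(a,b))$, with cost $c_{a,b,t}$;
- exit, $(a,t)\to S$, with cost $\kappa_{T-t}$;
- entry, $(a,t)^\circ\to(a,t)$, and staying out, $(a,t)^\circ\to S$, both with cost zero.

Let $G^t$ be the subnetwork induced by $S$ and the nodes of time at least $t$. A driver's *position* is the node where she is available now or will next be available, or $S$ if she has left or stayed out. Positions at time $t$ lie in $G^t$, as do all paths starting from them.

Let $s=(s_i)$ list the positions of at most $m+1$ drivers. A dispatching gives edge-disjoint paths, one from each $s_i$ to $S$, whose total weight is its welfare. Conversely, every such family of paths gives a dispatching of at least that welfare. (A path that enters and immediately exits is read as staying out, which costs no more.)

Write $\chi_n$ for the unit vector of node $n$. The *boundary* of an edge set $F$ is its net outflow, $\partial F=\sum_{(n\to n')\in F}(\chi_n-\chi_{n'})$. Call $F$ an *$s$-flow* if

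$$\partial F=\sum_i(\chi_{s_i}-\chi_S).\tag{1}$$

The $s$-flows are exactly the edge sets of the path families above. Each family clearly satisfies (1). Conversely, by (1) a walk along $F$ from $s_1$ can get stuck only at $S$. Remove this path and repeat for the other drivers. What is left has zero boundary, so it is empty because $G$ is acyclic.

The optimal welfare is therefore $W(s)=\max\{w(F): F\text{ is an }s\text{-flow}\}$. From now on $s$ lists the $m$ drivers, and $s+n$ is this list with an extra driver at $n$. The *marginal welfare* at $n$ is

$$\Phi_n(s)=W(s+n)-W(s).$$

In particular, $\Phi_S(s)=0$.

### 3.2 Supporting Prices

Fix a time $t$. In this subsection all nodes, positions and edges belong to $G^t$.

The *residual graph* $G^t_F$ is obtained by reversing each edge of $F$ and negating its weight. Let $\partial_F$ and $w_F$ denote boundary and weight in this graph. For any edge set $X$, the symmetric difference $F\triangle X$ adds $X\setminus F$ to $F$ and removes $X\cap F$. Hence

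$$\partial(F\triangle X)=\partial F+\partial_F X,\qquad w(F\triangle X)=w(F)+w_F(X).\tag{2}$$

**Definition 1 (Support).** A *potential* is a real function $\varphi$ on the nodes with $\varphi_S=0$. It gives each edge $e:n\to n'$ the *price* $p_e=\varphi_n-\varphi_{n'}+c_e$. It *supports* an $s$-flow $F$ in $G^t$ if

$$p_e\le v_e\ \text{ for } e\in F,\qquad p_e\ge v_e\ \text{ for } e\notin F.\tag{3}$$

Substituting the definition of $p_e$ shows that (3) is equivalent to

$$w_F(e)\le\varphi_n-\varphi_{n'}\quad\text{whenever $e$ is directed from $n$ to $n'$ in } G^t_F.\tag{4}$$

The $m$ drivers use at most $m$ copies of any empty edge. Every edge thus has the same price as some empty edge outside $F$, and (3) implies

$$p_e\ge0\ \text{ for every edge},\qquad p_e=0\ \text{ for every empty edge in }F.\tag{5}$$

Also, along any path $Q$ from $n$ to $n'$ in $G^t$,

$$\sum_{e\in Q}(p_e-c_e)=\varphi_n-\varphi_{n'}.\tag{6}$$

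**Lemma 1 (Exchange).** *Let $F$ be an $s$-flow and $z$ a node. Let $s'$ be either $s$ itself, or $s$ with one entry replaced by $z$. Then $G^t_F$ contains a simple path $P$ from $z$ to $S$ with $\Phi_z(s')\le w_F(P)$.*

The proof is in Appendix A.1. The path lies in the difference between $F$ and an optimal $(s'+z)$-flow, and undoing it removes the extra driver.

**Lemma 2 (Marginal Welfare).** *Let $F$ be an $s$-flow.*

*(i) If $F$ is optimal, then $\Phi(s)$ supports $F$.*

*(ii) If $\varphi$ supports $F$, then $\Phi_z(s')\le\varphi_z$ for all $z$ and $s'$ as in Lemma 1.*

See Appendix A.2. Part (i) extends the path by one edge, and part (ii) sums (4) along it.

**Example 1.** We borrow an economy from Ma et al. [2022], with $T=2$, unit travel times and no costs. Driver 1 starts at $(B,0)$ and driver 2 at $(A,0)$. One rider values the trip $(B,B,1)$ at 8, and three riders value $(A,A,1)$ at 6, 5 and 4. An optimal flow $F$ keeps both drivers in place and serves the riders with values 8 and 6.

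An extra driver at $(B,1)$ frees driver 1 to move to $A$ and serve the rider with value 5. The corresponding residual path is

$$(B,1)\to(B,0)\to(A,1)\to(A,2)\to S,$$

and $\Phi_{(B,1)}(s)=5$. An extra driver at $(A,1)$ is also worth 5.

If driver 1 deviates to $z=(A,1)$, an extra driver there can add only the rider with value 4. The value of $z$ falls from 5 to 4, in agreement with Lemma 2(ii).

## 4 The Spatio-Temporal Pricing Mechanism

### 4.1 The Dynamic Game

At each time $t<T$, the mechanism offers every available driver an action and a payment. She may *follow* this dispatch, or *deviate* by instead relocating, leaving or staying out. A deviating driver carries no rider and receives no payment in that period. A rider pays only if she is picked up. All actions are observed.

The properties of interest are as follows.

- *Temporal consistency:* the plan adopted after a deviation is the one the mechanism would choose if it started afresh in the remaining economy.
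- *Subgame-perfect incentive compatibility:* after every history, always following maximizes a driver's remaining utility, given that the others always follow.
- *Strict budget balance:* riders pay in total exactly what drivers receive.
- *Individual rationality:* no rider has negative utility, nor does any driver who has yet to enter.
- *Envy-freeness:* drivers in the same state have the same remaining utility, and no rider prefers the outcome of another who requests the same trip.
- *Core selection:* no coalition in the remaining economy has a plan of its own, without outside subsidy, that benefits one member and harms none.

### 4.2 The Mechanism and Its Properties

**Definition 2 (STP mechanism; Ma et al., 2022).** At time 0, and immediately after any period in which some driver deviates, the mechanism computes a welfare-optimal dispatching for the current positions $s$ and sets $\varphi=\Phi(s)$. Ties are broken by any rule that depends only on the remaining economy. At all other times it keeps its dispatching and its potential. When a rider is carried on the trip $(a,b,t)$, she pays and her driver receives

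$$\varphi_{(a,t)}-\varphi_{(b,t+\delta(a,b))}+c_{a,b,t}.$$

No other payments are made.

The original definition expresses optimal welfare through a linear relaxation. Appendix B checks that this gives the same mechanism.

**Theorem 1 (Ma et al., 2022).** *In the model of Section 2, the STP mechanism has the following properties.*

*(a) It is temporally consistent and subgame-perfect incentive compatible.*

*(b) Whatever the drivers do, it is strictly budget balanced and individually rational for riders.*

*(c) After any history, if all drivers follow from then on, the outcome in the remaining economy is welfare-optimal, in the core, envy-free for drivers and riders, and individually rational for drivers.*

The proof is in Appendix A.3. The potential at a driver's position acts as an account balance. When she follows, her utility in the period equals the decrease in the balance. When she deviates, her utility is at most the decrease under the old potential, and replanning cannot raise what is left.

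## 5 Concluding Remarks

The static and dynamic guarantees of STP both come from one residual path. The proof also shows where the assumptions are used.

**Modeling assumptions.** Exchanging edges along a residual path may hand part of one driver's route to another. This is harmless because drivers share their costs and their horizon. Impatience makes each rider a single edge, so that edge-disjointness is the only constraint linking the routes.

**The choice of prices.** Lemma 2 with $s'=s$ says that $\Phi(s)$ is the pointwise smallest potential supporting an optimal flow. The proof needs this particular potential only after a deviation. If the plan at time 0 uses any other supporting potential, the same proof gives every conclusion of Theorem 1 except temporal consistency.

# Appendix

Appendix A proves the two lemmas and the theorem. Appendix B reconciles Definition 2 with the original formulation.

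## A Proofs

### A.1 Proof of Lemma 1

If $z=S$, take the path with no edges. Otherwise, let $H$ be an optimal $(s'+z)$-flow, and let $X=F\triangle H$, directed as in $G^t_F$. By (1) and (2),

$$\partial_F X=\partial H-\partial F=\begin{cases}\chi_z-\chi_S&\text{if }s'=s,\\ 2\chi_z-\chi_{s_i}-\chi_S&\text{if $z$ replaces }s_i.\end{cases}$$

Let $U$ be the set of nodes from which $S$ can be reached along $X$, including $S$ itself. No edge of $X$ enters $U$ from outside, so the sum of $\partial_FX$ over $U$ is nonnegative. If $z\notin U$, the display makes this sum at most $-1$. Hence $z\in U$, and $X$ contains a simple path $P$ from $z$ to $S$.

By (2), the set $F\triangle(X\setminus P)$ has boundary $\partial H-(\chi_z-\chi_S)$, so it is an $s'$-flow. Its weight is $w(H)-w_F(P)$. Therefore $W(s')\ge W(s'+z)-w_F(P)$. $\square$

### A.2 Proof of Lemma 2

*Part (i).* We verify (4). Let $e$ be directed from $n$ to $z$ in $G^t_F$, and take $P$ from Lemma 1 with $s'=s$. A simple path starting at $z$ has no edge entering $z$, so $e\notin P$. By (2), $F\triangle(P\cup\{e\})$ is an $(s+n)$-flow of weight $W(s)+w_F(e)+w_F(P)$. Thus

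$$\Phi_n(s)\ge w_F(e)+w_F(P)\ge w_F(e)+\Phi_z(s).$$

*Part (ii).* Take $P$ from Lemma 1 and sum (4) along it:

$$\Phi_z(s')\le w_F(P)\le\varphi_z-\varphi_S=\varphi_z.\qquad\square$$

### A.3 Proof of Theorem 1

*Step 1. The running plan is always supported.* Consider any history up to a time $t\le T$. Let $s$ be the current positions, $\varphi$ the potential in force, and $F$ the set of edges of the current dispatching that lie in $G^t$. We claim that $F$ is an $s$-flow supported by $\varphi$ in $G^t$.

When the plan is new, this is Lemma 2(i). If everyone follows at time $t$, the drivers take exactly the edges of $F$ that start at time $t$. The rest of $F$ is then a flow for their new positions, and it is still supported, because passing to $G^{t+1}$ only drops conditions from (3). The claim follows by induction.

Part (b) follows at once. A rider $j$ is carried only if $j\in F$, in which case she pays $p_j\le v_j$ and her driver receives the same amount. Temporal consistency holds by Definition 2.

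*Step 2. Incentives.* Fix a history and a driver $i$. From then on, let the others follow while $i$ uses an arbitrary strategy. At each time $t$, let $V_t=\varphi_{s_i}$, using the potential and positions at that time. We show that

$$\text{the utility of $i$ in period $t$}\ \le\ V_t-V_{t+1},\tag{7}$$

with equality if she follows.

Her action takes her along a path $Q$ from $s_i$ to her next position $z$. If she is not available, $Q$ has no edges and she counts as following.

- Suppose she follows. Then $Q\subseteq F$, and she is paid $p_e$ on each edge of $Q$, since its empty edges have price zero by (5). By (6), her utility is $\varphi_{s_i}-\varphi_z$. The potential is kept, so $V_{t+1}=\varphi_z$.
- Suppose she deviates. She is paid nothing and prices are nonnegative, so by (6) her utility is at most $\varphi_{s_i}-\varphi_z$. The actual positions $s'$ at time $t+1$ are the planned ones with her entry replaced by $z$. By Step 1, $\varphi$ supports a flow for the planned positions in $G^{t+1}$. Lemma 2(ii), applied in $G^{t+1}$, gives $V_{t+1}=\Phi_z(s')\le\varphi_z$.

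This proves (7). At time $T$, her remaining path in $F$ has only empty edges of zero cost, so $V_T=0$ by (5) and (6). Summing (7) shows that no strategy earns more than $V_t$ from time $t$ onward, and that always following earns exactly $V_t$. This completes part (a).

*Step 3. The equilibrium outcome.* Fix a history, with $s$, $\varphi$ and $F$ as in Step 1, and let everyone follow. By Step 2, driver $i$ receives utility $\varphi_{s_i}$. By (3), each remaining rider $j$ receives

$$u_j=\max\{v_j-p_j,\,0\}.$$

Drivers in the same state have the same position, and hence the same utility. Riders requesting the same trip face the same price, and each gets the better of riding at that price and not riding. The outcome is therefore envy-free. For a driver who has yet to enter, $\varphi_{s_i}$ is the price of her edge for staying out, which is nonnegative by (5). This gives individual rationality.

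Finally, take a coalition of drivers $D'$ and remaining riders $R'$, and let $H$ be the edge set of any dispatching among them. Applying (6) to each driver's path, and then (5) to the empty edges, gives

$$w(H)=\sum_{i\in D'}\varphi_{s_i}+\sum_{e\in H}(v_e-p_e)\ \le\ \sum_{i\in D'}\varphi_{s_i}+\sum_{j\in R'}u_j.\tag{8}$$

The coalition has at most $w(H)$ to divide, and its members already receive the right-hand side. So the outcome is in the core. For the coalition of everyone, (8) bounds the welfare of every dispatching, and by (3) and (5) it holds with equality for $H=F$. So the outcome is welfare-optimal, which completes part (c). $\square$

## B The Linear Programming Formulation

Ma et al. [2022] define optimal welfare by the following relaxation, and dispatch according to an integral optimal solution. Each driver chooses a probability distribution over her routes, where a route lists trips without assigning riders. Each rider is served to an extent $x_j\in[0,1]$. On every trip, the sum of the $x_j$ is at most the expected number of drivers. The objective is $\sum_jx_jv_j$ minus the expected cost.

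Integral solutions correspond to dispatchings, so it suffices to show that no fractional solution exceeds $W(s)$. Take an optimal $s$-flow and let $\varphi=\Phi(s)$, which supports it by Lemma 2(i). Since $v_j\le u_j+p_j$, and both $u_j$ and all prices are nonnegative, the constraints give

$$\sum_jx_jv_j\ \le\ \sum_ju_j+\sum_i\mathbb E\,[\text{total price of the trips on the route of }i].$$

By (5) and (6), the trip prices on any route of driver $i$, minus the cost of that route, total at most $\varphi_{s_i}$. The objective is thus at most $\sum_ju_j+\sum_i\varphi_{s_i}$, which is $W(s)$ by the equality case of (8).

This argument applies to every economy, including one with an extra driver. The two formulations therefore have the same optimal dispatchings, the same marginal welfare, and the same prices. $\square$
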